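# A Berry-Esseen bound for linear rank statistics under arbitrary alternatives

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider linear rank statistics of independent random vectors, assuming nothing about their distributions except continuity of the marginals. For possibly unbounded scores whose first and second differences obey bounds of Chernoff-Savage type, the error of the normal approximation is at most a constant times the Lyapunov ratio of an envelope of the scores. The constant depends only on the dimension. For simple linear rank statistics with bounded regression constants and variance at least a small multiple of $n$, we also find the exact order of the worst error over all alternatives. This is done for nonconstant, square integrable score functions of locally bounded variation that are convex or concave near each endpoint. Within this class the order is $n^{-1/2}$ if and only if the score function lies in $L^3$ and is, almost everywhere, a difference of convex functions. Normal scores statistics serve as an example.

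*Key words and phrases:* linear rank statistics, Berry-Esseen bound, fixed alternatives, unbounded scores, Chernoff-Savage theorem, modulus of smoothness.

*A.M.S. classification:* 60F05, 62E20, 62G10.

## 1 Introduction and results

Let $X_1,\dots,X_n$, $n\ge2$, be independent random vectors in $\mathbb R^p$. Their laws may all be different and their coordinates may be dependent. We only ask that each coordinate $X_{il}$ has a continuous distribution function $F_{il}$. Let $R_{il}$ be the rank of $X_{il}$ among $X_{1l},\dots,X_{nl}$, and put $R_i=(R_{i1},\dots,R_{ip})$. We study

$$T=\sum_{i=1}^n a_i(R_i),\tag{1}$$

where the scores $a_i$ are real functions on $\{1,\dots,n\}^p$. With $\sigma^2:=\operatorname{var}T>0$ and $\Phi$ the standard normal distribution function, we wish to estimate

$$D(T):=\sup_x|\mathbb P(T-\mathbb ET\le\sigma x)-\Phi(x)|.$$

The *depth* of a rank $m$ is $d(m):=\min\{m,n+1-m\}$, and that of a rank vector is $d(r):=\min_l d(r_l)$. An *envelope* is a function $v\ge0$ on $[1,\infty)$ such that $v(t)$ is nonincreasing and $tv(t)$ is nondecreasing. Let $\nabla_l$ denote the forward difference in the $l$th coordinate.

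**Theorem 1.** *Let $v_1,\dots,v_n$ be envelopes such that, for all $i,l,m$ and all $r$ for which the left-hand sides are defined,*

$$|a_i(r)|\le v_i(d(r)),\qquad|\nabla_la_i(r)|\le\frac{v_i(d(r))}{d(r_l)},\qquad|\nabla_l\nabla_ma_i(r)|\le\frac{v_i(d(r))}{d(r_l)\,d(r_m)}.\tag{2}$$

*Then, with a constant $C_p$ depending only on $p$,*

$$D(T)\le\frac{C_p}{\sigma^3}\sum_{i=1}^n\mathbb E\,v_i(d(R_i))^3.\tag{3}$$

The classical special case is the simple linear rank statistic, for which $p=1$ and

$$T=\sum_{i=1}^nc_i\,a(R_i),\qquad a(r)=\varphi\Big(\frac r{n+1}\Big).\tag{4}$$

Suppose that $|\varphi^{(j)}(x)|\le K(x(1-x))^{-\alpha-j}$ for $j=0,1,2$, with $0\le\alpha<\frac13$. Then (2) holds with $v_i(t)$ a multiple of $|c_i|(n/t)^\alpha$, and (3) gives $D(T)\le C\,n\max_i|c_i|^3/\sigma^3$, with $C$ depending only on $K$ and $\alpha$. For $|c_i|\le1$ and $\sigma^2\ge\tau n$ this is $O(n^{-1/2})$, whatever the distributions are.

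For the statistics (4) we can say exactly how the rate depends on $\varphi$. Call $\varphi$ *admissible* if it satisfies the following conditions:

- it is square integrable on $(0,1)$ and not almost everywhere constant;
- it has bounded variation on compact subintervals;
- for some $\delta\in(0,\frac18)$ it is convex or concave on $(0,3\delta)$, and convex or concave on $(1-3\delta,1)$.

Write $S_tf(x):=f(x+t)-2f(x)+f(x-t)$ and

$$\omega(s):=\sup_{0<t\le s}\int_\delta^{1-\delta}|S_t\varphi(x)|\,dx,\qquad 0<s<\delta/2.$$

Let $\mathcal D_n(\tau)$ be the supremum of $D(T)$ over all $c_i\in[-1,1]$ and all continuous distribution functions $F_1,\dots,F_n$ for which $\sigma^2\ge\tau n$. We write $\asymp$ when the ratio of two quantities stays between positive constants for large $n$.

**Theorem 2.** *Let $\varphi$ be admissible. There is a $\tau_0>0$ such that, for every fixed $\tau\in(0,\tau_0]$,*

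$$\mathcal D_n(\tau)\asymp n^{-3/2}\sum_{r=1}^n|a(r)|^3+n^{1/2}\,\omega(n^{-1/2}),\tag{5}$$

*with constants depending on $\varphi$, $\delta$ and $\tau$. In particular, $\mathcal D_n(\tau)=O(n^{-1/2})$ if and only if $\int_0^1|\varphi|^3<\infty$ and $\varphi$ agrees almost everywhere with a difference of two convex functions.*

For $\varphi(x)=x^{-\alpha}$ the order in (5) is $n^{-1/2}$, $n^{-1/2}\log n$ or $n^{3\alpha-3/2}$, according as $0<\alpha<\frac13$, $\alpha=\frac13$ or $\frac13<\alpha<\frac12$. For $\varphi(x)=|x-\frac12|^\gamma$ with $0<\gamma\le1$ it is $n^{-\gamma/2}$. The case $\gamma=1$ is the Ansari-Bradley statistic.

Asymptotic normality under alternatives goes back to Chernoff and Savage (1958). Hájek (1968) proved it, uniformly in the distributions, for differences of nondecreasing square integrable functions that are absolutely continuous inside $(0,1)$. He also showed that jumps cannot be allowed. Ruymgaart and Van Zuijlen (1978) treat the multivariate case.

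Rates are well understood under the null hypothesis. Unbounded scores are covered there by Hušková (1979) and Does (1982), and Bolthausen (1984) gives a Lyapunov bound without any smoothness. The second term in (5) is thus the price of allowing alternatives. Hušková (1977) deals with near alternatives. For general alternatives, the closest results that we know are those of Bergström and Puri (1977) and Puri and Seoh (1988), which concern smooth bounded scores. The latter authors reach $O(n^{-1/2})$ when $\varphi''$ is Hölder continuous of order at least $\frac12$.

Our starting point was the bound of Alberink (1998) for U-statistics of order 2 in the non-i.i.d. case, which he applies to Wilcoxon's statistic. It adds to the Lyapunov ratio the relative standard deviation of the nonlinear part. The general inequalities of Van Zwet (1984), Friedrich (1989), who includes an application to rank statistics, and Chen and Shao (2007) also pay for the size of that part. So does the recent bound of Jing, Liu, Wang and Zhou (2026) for symmetric statistics of fixed order. With unbounded scores the nonlinear part is large: formally, the variance of the quadratic term behaves like $\int\varphi'(x)^2x(1-x)\,dx$, which diverges already for normal scores.

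Like Van Zwet and Alberink, we split the sample and condition on one part. Here, however, the split is decided by the positions of the observations, and the statistic is never linearized in the extreme ones. We know of no earlier bound like (3) for unbounded scores under arbitrary alternatives, and of no earlier two-sided estimate like (5).

Throughout, $T$ is standardized by its exact mean and variance, and constants are not made explicit. The lower bound in (5) uses alternatives that depend on $n$, so it makes no claim about any one fixed alternative.

## 2 A bound for general statistics

The upper bounds come from an inequality that does not mention ranks. In this section $X_i$ takes values in a measurable space $\mathcal X_i$. We regard these spaces as disjoint, and let $\mu$ be the sum of the laws of the $X_i$ on their union.

Let $X_1',\dots,X_n'$ be an independent copy of the sample and $Z_i:=(X_i,X_i')$. For a function $F$ of the sample, $\Delta_iF$ is $F$ minus the value it takes when $X_i$ is replaced by $X_i'$.

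We are given measurable functions $k$, with values in $[1,n]$, and $u\ge0$. For a pair $z=(x,x')$ we put $k(z):=k(x)\wedge k(x')$ and $u(z):=u(x)+u(x')$. For pairs $z\in\mathcal X_i^2$ and $w\in\mathcal X_j^2$ we abbreviate

$$\kappa:=k(z)\vee k(w).$$

By $\|\cdot\|_z$ we mean the $L^3$-norm with $Z_i=z$ held fixed, and by $\|\cdot\|_{z,w}$ the one with $Z_i=z$ and $Z_j=w$ held fixed.

**Proposition 3.** *Suppose that $\mu(k\le t)\le At$ for all $t>0$, and put $\beta:=\int u^3d\mu$. Let $T$ be a bounded statistic with variance $\sigma^2>0$. Assume that for some $\lambda\ge0$, all $i\ne j$ and all $z,w$,*

$$\begin{aligned}\|\Delta_iT\|_z&\le u(z)+\lambda,\\ \|\Delta_iT\|_{z,w}&\le u(z)+u(w)/\kappa+\lambda,\\ \|\Delta_i\Delta_jT\|_{z,w}&\le(u(z)+u(w))/\kappa+\lambda/n.\end{aligned}\tag{6}$$

*Then $D(T)\le C(\beta/\sigma^3+\lambda/\sigma)$, where $C$ depends only on $A$.*

In the proof, constants depend only on $A$. If a measure $\nu$ satisfies $\nu(k\le t)\le Ct$ for all $t$, then $\int f(k)\,d\nu\le C\int_0^\infty f$ for every nonincreasing $f\ge0$. Therefore

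$$\int(k\vee t)^{-q}\,d\nu\le Ct^{1-q},\qquad q=2,3.\tag{7}$$

Likewise $\int k^{-\gamma}(k\vee t)^{-1}d\nu\le Ct^{-\gamma}$ for $\gamma=\frac13,\frac23$. Hölder's inequality with the weights $(k(z)/k(w))^{\pm2/9}$, that is, Schur's test, then gives

$$\iint\frac{f(z)g(w)}{\kappa}\,d\nu(z)\,d\nu(w)\le C\|f\|_{L^{3/2}(\nu)}\|g\|_{L^3(\nu)}.\tag{8}$$

From now on in this section, $\nu$ is the sum of the laws of the $Z_i$, so that $\nu(k\le t)\le2At$.

We may assume that $\mathbb ET=0$, $\sigma=1$ and $\eta:=\beta+\lambda<\infty$. Replace $k$ by $\min\{k,1+\eta/u^3\}$. This preserves (6) and, by Markov's inequality, increases $A$ by at most 1. For a small constant $\alpha\le\frac14$, fixed below, put

$$M:=\alpha\eta^{-2},\qquad\theta:=(2\eta/M)^{1/3}=(2/\alpha)^{1/3}\eta.$$

We may assume that $M\ge2$, since otherwise there is nothing to prove. Then $\lambda\le\theta\le1$, $M\theta^3=2\eta$ and $M\theta^2\le1$.

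A point or a pair is called *outer* if $k\le M$, and *inner* otherwise. At inner points $u\le\theta$. If $X_i$ is almost surely outer, we delete the inner points from $\mathcal X_i$. Let $\xi_i$ equal $X_i$ if $X_i$ is outer, and a fixed extra symbol otherwise. Put $\xi:=(\xi_1,\dots,\xi_n)$ and $Y:=\mathbb E(T\mid\xi)$. Let $u_0$ equal $u$ at outer points and $0$ at inner points, extend it to pairs by addition, and set

$$U(z):=(u_0(z)+2\theta)\,I\{k(z)\le M\}.$$

**Lemma 4.** *If $Z_i$ is inner, then $\Delta_iY=0$. For outer pairs $z,w$,*

$$\|\Delta_iY\|_z\le U(z),\qquad\|\Delta_iY\|_{z,w}\le U(z)+\frac{U(w)}\kappa,\qquad\|\Delta_i\Delta_jY\|_{z,w}\le\frac{U(z)+U(w)}\kappa.$$

*Proof of Lemma 4.* One obtains $Y$ from $T$ by averaging each inner argument over the law of that observation, given that it is inner. This gives the first claim. In the variables that are not held fixed, the averaging is a conditional expectation and contracts the $L^3$-norm. An outer pair $z$ has at most one inner member. Replacing that member by another inner point leaves $k(z)$ unchanged and keeps $u(z)\le u_0(z)+\theta$. Now apply (6), using $\lambda\le\theta$ and $\lambda/n\le\theta/\kappa$. □

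We have

$$\int U^3d\nu\le C(\beta+M\theta^3)\le C\eta,\tag{9}$$

with $C$ independent of $\alpha$. The Efron-Stein and Hölder inequalities give $\operatorname{var}Y\le\int U^2d\nu\le CM^{1/3}\eta^{2/3}=C\alpha^{1/3}$. We fix $\alpha$ so that

$$s_0^2:=1-\operatorname{var}Y\ge\tfrac12.$$

Define the projections

$$P_iF:=F-\mathbb E(F\mid X_h,\,h\ne i),\qquad Q_jF:=F-\mathbb E(F\mid\xi_j;\,X_h,\,h\ne j),$$

and write

$$T=Y+L+V,\qquad L:=\sum_jL_j,\qquad L_j:=\mathbb E(Q_jT\mid X_j).$$

If $X_j$ is outer, $L_j$ vanishes. Otherwise it equals $\mathbb E(T\mid X_j)-\mathbb E(T\mid X_j\text{ inner})$. Hence $|L_j|\le3\theta$ by (6). Given $\xi$, the $X_j$ are independent, and the $L_j$ and $V$ have mean zero. With $s^2:=\mathbb E(L^2\mid\xi)$ we get $D(T)\le\varepsilon_1+\varepsilon_2+\varepsilon_3$, where

$$\begin{aligned}\varepsilon_1&:=\sup_x\mathbb E\,I\{s\ge\tfrac12\}\,\big|\mathbb P(T\le x\mid\xi)-\Phi((x-Y)/s)\big|,\\ \varepsilon_2&:=\mathbb P(s<\tfrac12)+\sup_x\mathbb E\,I\{s\ge\tfrac12\}\,\big|\Phi((x-Y)/s)-\Phi((x-Y)/s_0)\big|,\\ \varepsilon_3&:=\sup_x\big|\mathbb E\,\Phi((x-Y)/s_0)-\Phi(x)\big|.\end{aligned}$$

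The proposition follows once each of these is bounded by $C\eta$.

### 2.1 Estimation of $\varepsilon_1$

Put $\rho^2:=\sum_j\mathbb E(Q_jV)^2$. Since $Q_jY=0$ and $Q_jL=L_j$, we have $Q_jV=Q_jT-\mathbb E(Q_jT\mid X_j)$. The Efron-Stein inequality, applied given $X_j$, yields

$$\rho^2\le\sum_{i\ne j}\mathbb E(P_iQ_jT)^2.$$

If $X_j$ is outer, $P_iQ_jT$ vanishes. Otherwise it is the average of $\Delta_i\Delta_jT$ over $X_i'$ and $X_j'$, with $X_j'$ conditioned to be inner. Let $\tilde\nu$ be the sum over $j$ of the laws of the resulting pairs $(X_j,X_j')$, restricted to the event that $X_j$ is inner. This measure lives on $\{k>M\}$, and both its marginals are at most $\mu$. By (6), (7) and Hölder's inequality,

$$\begin{aligned}\rho^2&\le2\lambda^2+4\iint\frac{u(z)^2+u(w)^2}{\kappa^2}\,d\nu(z)\,d\tilde\nu(w)\\&\le2\lambda^2+C\int\frac{u^2}{k\vee M}\,d(\nu+\tilde\nu)\le2\lambda^2+C(\beta/M)^{2/3}\le C\theta^2.\end{aligned}\tag{10}$$

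We use Theorem 2.1 of Chen and Shao (2007), in the following form. Let $W=\sum_jg_j$, where $g_j$ is a centred function of the $j$th of a number of independent variables and $\mathbb EW^2=1$. Let $B$ be a function of all these variables, and let $B_j$ be a function of all but the $j$th. Then

$$\sup_x|\mathbb P(W+B\le x)-\Phi(x)|\le6.1\sum_j\mathbb E|g_j|^3+\mathbb E|WB|+\sum_j\mathbb E|g_j(B-B_j)|.$$

We apply this given $\xi$, with $g_j=L_j/s$, $B=V/s$ and $B-B_j=Q_jV/s$. The first sum is at most $3\theta/s$. The Efron-Stein inequality, given $\xi$, shows that

$$\mathbb E(V^2\mid\xi)\le\sum_j\mathbb E((Q_jV)^2\mid\xi).\tag{11}$$

By Cauchy-Schwarz, each of the other two terms is therefore at most $s^{-1}$ times the square root of the right-hand side of (11). Taking expectations, we find $\varepsilon_1\le C\theta+4\rho\le C\eta$.

### 2.2 Estimation of $\varepsilon_2$

The summands of $s^2=\sum_j\mathbb E(L_j^2\mid\xi_j)$ are independent. The $j$th is zero if $X_j$ is outer, and equals a constant not exceeding $9\theta^2$ otherwise. Hence

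$$\operatorname{var}(s^2)\le81\theta^4\mu(k\le M)\le C\theta^2.$$

Moreover $\mathbb Es^2=\mathbb EL^2$ and $s_0^2=\mathbb E(L+V)^2$, while $\mathbb EV^2\le\rho^2$ by (11). Thus (10) gives $\mathbb E|s^2-s_0^2|\le C\theta$.

On $\{s<\frac12\}$ we have $|s^2-s_0^2|\ge\frac14$. On its complement, $|\Phi(y/s)-\Phi(y/s_0)|\le C|s^2-s_0^2|$ for all $y$. It follows that $\varepsilon_2\le C\eta$.

### 2.3 Estimation of $\varepsilon_3$

For $G_{(i)}:=\mathbb E(G\mid X_1,\dots,X_i)$, the martingale decomposition of $G$ and the exchangeability of $X_i$ and $X_i'$ give

$$\operatorname{cov}(F,G)=\tfrac12\sum_i\mathbb E\,\Delta_iF\,\Delta_iG_{(i)}.\tag{12}$$

Identities of this kind underlie the normal approximation method of Chatterjee (2008). We use (12) twice, much as Nourdin and Peccati (2015) iterate integration by parts in the Gaussian setting.

Let $g$ be bounded with two bounded derivatives. We claim that

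$$|\mathbb E\,Yg(Y)-\operatorname{var}(Y)\,\mathbb Eg'(Y)|\le C\|g''\|_\infty\,\eta.\tag{13}$$

Put $\Gamma_i:=\frac12\Delta_iY\,\Delta_iY_{(i)}$, so that $\sum_i\mathbb E\Gamma_i=\operatorname{var}Y$. Let $Y^i$ be $Y$ with $X_i$ replaced by a third independent copy. By (12), Taylor's formula, Hölder's inequality and (9),

$$\Big|\mathbb E\,Yg(Y)-\sum_i\mathbb E\,g'(Y^i)\Gamma_i\Big|\le C\|g''\|_\infty\sum_i\mathbb E|\Delta_iY|^3\le C\|g''\|_\infty\eta.$$

The variable $Y^i$ has the law of $Y$ and is independent of $Z_i$. So it remains to bound $\sum_i|\mathbb E\operatorname{cov}(g'(Y^i),\Gamma_i\mid Z_i)|$.

Apply (12) given $Z_i=z$. Only indices $j\ne i$ contribute, and only outer values $z$ of $Z_i$ and $w$ of $Z_j$. With these values fixed, the $L^3$-norm of $\Delta_jg'(Y^i)$ is at most $\|g''\|_\infty U(w)$.

The bounds of Lemma 4 for $\|\cdot\|_{z,w}$ also hold with $Y_{(i)}$ in place of $Y$. For $j<i$ this is Jensen's inequality. For $j>i$ the variable $Y_{(i)}$ does not involve $X_j$, and the first bound of the lemma suffices. By the product rule, the $L^{3/2}$-norm of $\Delta_j\Gamma_i$ is thus at most

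$$\big(U(z)+U(w)/\kappa\big)\big(U(z)+U(w)\big)/\kappa.$$

The conditional expectation occurring in (12) does not increase this norm. Since $\kappa\ge1$, the sum in question is at most

$$\|g''\|_\infty\iint\Big\{\frac{U(z)^2U(w)+2U(z)U(w)^2}\kappa+\frac{U(w)^3}{\kappa^2}\Big\}\,d\nu(z)\,d\nu(w)\le C\|g''\|_\infty\eta,$$

by (7), (8) and (9). This proves (13).

Now let $f(y):=\Phi((x-y)/s_0)$, and let $N$ be an independent centred normal variable with the variance of $Y$. Then $\mathbb Ef(N)=\Phi(x)$. With $g_t(y):=\mathbb Ef'(\sqrt t\,y+\sqrt{1-t}\,N)$, Gaussian integration by parts gives

$$\frac d{dt}\mathbb Ef(\sqrt t\,Y+\sqrt{1-t}\,N)=\frac1{2\sqrt t}\big\{\mathbb E\,Yg_t(Y)-\operatorname{var}(Y)\,\mathbb Eg_t'(Y)\big\}.$$

As $\|g_t''\|_\infty\le\|f'''\|_\infty\le C$, integration over $(0,1)$ and (13) show that $\varepsilon_3\le C\eta$. Proposition 3 is proved. □

## 3 Proof of Theorem 1

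Here constants depend only on $p$. Let each $\mathcal X_i$ be a copy of $\mathbb R^p$, and break ties by the index, so that $T$ is defined everywhere. Put $H_l:=\sum_iF_{il}$ and

$$k(x):=1+\min_l\min\{H_l(x_l),\,n-H_l(x_l)\},\qquad\bar v(x):=v_i(k(x))\quad(x\in\mathcal X_i).$$

Since $H_l$ is continuous, $\mu(k\le t)\le2pt$. For an index set $J$, the empirical counterpart of $k$ is

$$\hat k_J(x):=1+\min_l\min\big\{\#\{h\notin J:X_{hl}<x_l\},\ \#\{h\notin J:X_{hl}>x_l\}\big\}.$$

We compare the two through $\Lambda_J:=\sup_xk(x)/\hat k_J(x)\ge1$. The next lemma is a simple relative of the linear bounds of Van Zuijlen (1978).

**Lemma 5.** *If $|J|\le5$, then $\mathbb E\Lambda_J^9\le C$.*

*Proof of Lemma 5.* Fix $l$ and put $N(t):=\#\{h\notin J:X_{hl}<t\}$. It is enough to treat $\sup_t(1+H_l(t))/(1+N(t))$, because $\Lambda_J$ is at most the maximum of $2p$ suprema of this type.

For integers $1\le m\le n$, let $t_m\le\infty$ be the first point at which $H_l$ reaches $m$. Then $N(t_m)$ is a sum of independent indicators with mean at least $m-5$. Chernoff's inequality gives $\mathbb P(N(t_m)<m/2)\le Ce^{-cm}$. If $N(t_m)\ge m/2$ for all $m\ge m_0\ge1$, the supremum is at most $1+m_0$. So it has an exponential tail. □

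Fix $J=\{i,j\}$, $Z_i=z=(x,x')$ and $Z_j=w=(y,y')$. Write $\hat k=\hat k_J$, $\hat k_h=\hat k(X_h)$, $\hat k(z)=\hat k(x)\wedge\hat k(x')$ and $\hat\kappa=\hat k(z)\vee\hat k(w)$. Wherever observations $i$ and $j$ are placed, an observation located at a point $q$ has a rank vector $r$ with $d(r)\ge\hat k(q)$.

Move observation $i$ from $x$ to $x'$, one coordinate at a time. In step $l$, the rank vector $r$ of another observation, located at $q$, changes only in coordinate $l$ and by at most 1. It can change only if $q_l$ lies between $x_l$ and $x_l'$, and in that case $d(r_l)\ge\hat k(q)\vee\hat k(z)$. From (2) we obtain, with $X_j=y$,

$$|\Delta_iT|\le v_i(\hat k(x))+v_i(\hat k(x'))+p\sum_{h\ne i}\frac{v_h(\hat k_h)}{\hat k_h\vee\hat k(z)}.\tag{14}$$

Now move observation $j$ in the same way. The contribution of $h\notin J$ to $\Delta_i\Delta_jT$ is a sum of at most $p^2$ terms $\pm\nabla_l\nabla_ma_h(r)$. The contribution of $i$ is a sum of at most $p$ terms $\pm\nabla_ma_i(r)$ for each of its two positions, and similarly for $j$. Therefore

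$$\begin{aligned}|\Delta_i\Delta_jT|\le{}&\frac p{\hat\kappa}\big\{v_i(\hat k(x))+v_i(\hat k(x'))+v_j(\hat k(y))+v_j(\hat k(y'))\big\}\\&+p^2\sum_{h\notin J}\frac{v_h(\hat k_h)}{(\hat k_h\vee\hat k(z))(\hat k_h\vee\hat k(w))}.\end{aligned}\tag{15}$$

We have $\hat k\ge k/\Lambda_J$ and, by the definition of an envelope, $v_h(\hat k)\le\Lambda_Jv_h(k)$. Put

$$G_J(t):=\sum_{h\notin J}\frac{\bar v(X_h)}{k(X_h)\vee t},\qquad\bar G(t):=\big(\mathbb E\,G_\emptyset(t)^3\big)^{1/3},$$

and extend $\bar v$ to pairs by addition. Then (14) and (15) become

$$\begin{aligned}|\Delta_iT|&\le C\Lambda_J^3\big\{\bar v(z)+\bar v(w)/\kappa+G_J(k(z))\big\},\\|\Delta_i\Delta_jT|&\le C\Lambda_J^3\,\kappa^{-1}\big\{\bar v(z)+\bar v(w)+G_J(k(z))+G_J(k(w))\big\}.\end{aligned}$$

With $J=\{i\}$, the first inequality holds without the term involving $w$.

Expand $G_J(t)^3$ as a sum over triples $h_1,h_2,h_3$. In each term, bound $\Lambda_J$ by $\Lambda_{J\cup\{h_1,h_2,h_3\}}$, which is independent of these three observations. Lemma 5 gives $\mathbb E\Lambda_J^9G_J(t)^3\le C\bar G(t)^3$. Hence (6) holds with $\lambda=0$ and

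$$u(x):=C\{\bar v(x)+\bar G(k(x))\}.$$

For independent nonnegative variables $Y_h$ one has $\mathbb E(\sum Y_h)^3\le C(\sum\mathbb EY_h)^3+C\sum\mathbb EY_h^3$. Thus

$$\bar G(t)^3\le C\Big(\int\frac{\bar v}{k\vee t}\,d\mu\Big)^3+C\int\frac{\bar v^3}{(k\vee t)^3}\,d\mu.$$

Put $t=k(x)$ and integrate with respect to $\mu$. We apply (8) and duality to the first term, and (7) to the second, both with $\mu$ in place of $\nu$. This gives

$$\int u^3d\mu\le C\int\bar v^3d\mu=C\sum_i\mathbb E\,v_i(k(X_i))^3.\tag{16}$$

Finally, $\mathbb E(d(R_i)\mid X_i)\le k(X_i)$. With conditional probability at least $\frac12$ we therefore have $d(R_i)\le2k(X_i)$, and then $v_i(d(R_i))\ge\frac12v_i(k(X_i))$. So $\mathbb E\,v_i(k(X_i))^3\le16\,\mathbb E\,v_i(d(R_i))^3$, and Proposition 3 yields (3). □

## 4 Proof of Theorem 2

Now $p=1$ and $n$ is large. Constants may depend on $\varphi$, $\delta$ and $\tau$, unless they are called absolute. An admissible $\varphi$ is monotone near each endpoint and Riemann integrable in between. Consequently

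$$\sum_ra(r)^2\le Cn,\qquad\max_r|a(r)|=o(\sqrt n),\qquad\sum_r|a(r)|^3\ge cn.\tag{17}$$

Put $\lambda:=1+n\,\omega(n^{-1/2})$. In view of (17), relation (5) is equivalent to

$$\mathcal D_n(\tau)\asymp n^{-3/2}\sum_r|a(r)|^3+\lambda n^{-1/2}.\tag{18}$$

### 4.1 The upper bound

We keep the function $k$ of Section 3. Convex scores may have corners, so they need a separate argument.

**Lemma 6.** *Let $n\ge4$, let $b$ be convex or concave on $\{1,\dots,n\}$, and let $|c_i|\le1$. Then $\sum_ic_ib(R_i)$ satisfies (6) with $0$ in place of $\lambda$ and with $\int u^3d\mu\le C\sum_r|b(r)|^3$, where $C$ is absolute.*

*Proof of Lemma 6.* Let $b$ be convex, and put $m(t):=\max\{|b(r)|:d(r)\ge t\}$, with $\max\emptyset=0$. For integers $1\le t\le d(r)$ we have $b(r)\le\max\{b(t),b(n+1-t)\}$. Also $b(r)\ge2b(r\pm j)-b(r\pm2j)$. Averaging this over $1\le j\le n/4$, in the direction of the farther endpoint, gives $b(r)\ge-Cn^{-1}\sum|b|$. Hence $\int_0^\infty m^3\le C\sum|b|^3$.

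If $d(r)\ge2$, then $\nabla b(r)$ lies between the slopes of the chords of length $\lfloor d(r)/2\rfloor$ on either side of $r$. So $|\nabla b(r)|\le6m(d(r)/2)/d(r)$, which is also true when $d(r)=1$. As $\nabla^2b\ge0$, telescoping gives

$$\sum_{r:\,d(r)\ge t}|\nabla^2b(r)|\le Cm(t/4)/t.\tag{19}$$

The function $v(t):=Ct^{-1}\int_0^tm(y/4)\,dy$ is an envelope, and $\int_0^\infty v^3\le C\sum|b|^3$ by Hardy's inequality. The first two conditions in (2) hold with $v_i=v$.

The third condition was used only for the last sum in (15). For $p=1$, observation $h\notin J$ contributes $0$ or $\pm c_h\nabla^2b(r_h)$ to $\Delta_i\Delta_jT$, where $r_h$ is its rank among the observations outside $J$. The $r_h$ are distinct, and a nonzero contribution requires $d(r_h)\ge\hat\kappa$. By (19) these contributions total at most $v(\hat\kappa)/\hat\kappa$, which the first line of (15) absorbs. The argument leading to (16) now applies, and $\int\bar v^3d\mu\le2\int_0^\infty v^3$. □

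Let $\varphi_1$ equal $\varphi$ on $(0,2\delta]$ and continue along a tangent line from there. Define $\varphi_2$ in the same way from $[1-2\delta,1)$. Each is convex or concave. Their scores satisfy

$$\sum_r|\varphi_j(r/(n+1))|^3\le\sum_r|a(r)|^3+Cn\le C\sum_r|a(r)|^3.$$

The function $\psi:=\varphi-\varphi_1-\varphi_2$ has bounded variation on $(0,1)$ and is affine near both endpoints. We extend it affinely to $\mathbb R$. With $s:=n^{-1/2}$ and $0<t\le s$,

$$\|S_t\psi\|_1\le\omega(s)+Cs^2\le C\lambda/n.$$

Consider the Steklov mean $\psi_s(x):=s^{-1}\int_{-s}^s(1-|t|/s)\,\psi(x+t)\,dt$. It satisfies $\psi_s''=s^{-2}S_s\psi$ almost everywhere, and $\psi_s=\psi$ near $0$. Therefore

$$\|\psi_s''\|_1\le C\lambda,\qquad\|\psi_s'\|_\infty\le C\lambda,\qquad\|\psi-\psi_s\|_1\le C\lambda/n.$$

The scores $b(r):=\psi_s(r/(n+1))$ thus have $\max|\nabla b|\le C\lambda/n$ and $\sum|\nabla^2b|\le C\lambda/n$. By the same accounting as in Lemma 6, their statistic has first differences at most $C\lambda$ and second differences at most $C\lambda/n$.

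Let $T'$ be the statistic (4) generated by $\varphi_1+\varphi_2+\psi_s$. The conditions (6) add up over its three parts, so Proposition 3 applies to $T'$ with $\beta\le C\sum|a(r)|^3$ and with $C\lambda$ in place of $\lambda$. Since $\psi-\psi_s$ has bounded variation, uniformly in $n$,

$$|T-T'|\le\sum_r|(\psi-\psi_s)(r/(n+1))|\le(n+1)\|\psi-\psi_s\|_1+C\le C\lambda.$$

Let $\sigma^2\ge\tau n$. We may assume that $\lambda/\sigma$ is below a small constant. The means of $T$ and $T'$ differ by at most $C\lambda$, and so do their standard deviations. Hence

$$D(T)\le D(T')+C\lambda/\sigma\le Cn^{-3/2}\sum_r|a(r)|^3+C\lambda n^{-1/2}.$$

### 4.2 The lower bound: smoothness

We show that $\mathcal D_n(\tau)\ge c\lambda n^{-1/2}$ for small $\tau$.

As $\varphi$ is not almost everywhere constant, there is a smooth $\chi$ with compact support in $(0,1)$ such that $|\chi|\le\frac12$ and $\vartheta:=-\int\chi'\varphi>0$. Choose $\gamma>0$ so small that $[3\gamma,1-3\gamma]$ contains both this support and $[\delta/2,1-\delta/2]$, and that

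$$-\int\chi'(x-y)\varphi(x)\,dx\ge\tfrac34\vartheta\qquad\text{for }|y|\le\gamma.$$

Let $m:=\lfloor\gamma n/2\rfloor$. Take $2m$ observations with regression constant $0$, each uniform on $(-1,0)\cup(n,n+1)$. Label the others by $r=m+1,\dots,n-m$, and let observation $r$ be uniform on $(r-1,r)$. If $m+B$ observations are negative, then observation $r$ has rank $r+B$. Thus

$$T=f(B),\qquad f(b):=\sum_rc_r\,a(r+b),\qquad|b|\le m,$$

and $m+B$ is binomial with parameters $2m$ and $\frac12$.

Fix an integer $1\le t\le2\sqrt n$. Let $\mathcal I$ be the set of $r$ with $\delta/2\le r/(n+1)\le1-\delta/2$, and take

$$c_r:=\chi\Big(\frac r{n+1}\Big)+\varrho\,I\{r\in\mathcal I\}\operatorname{sign}S_ta(r),$$

with a constant $\varrho\in(0,\frac12]$. Accordingly $f=f_0+\varrho f_1$.

Since $f_0(b)=\sum_r\chi((r-b)/(n+1))\,a(r)$, a Riemann sum approximation shows that $\vartheta/2\le\nabla f_0\le C$ and $|\nabla^2f_0|\le C/n$. Furthermore, $|\nabla f_1|$ is at most the variation of $\varphi$ on $[\gamma,1-\gamma]$. We can therefore fix $\varrho$, independently of $n$ and $t$, so that

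$$\vartheta/4\le\nabla f\le C.$$

It follows that $\sigma^2\asymp n$, uniformly in $t$, and that $D(T)\ge\frac12\mathbb P(B=0)\ge cn^{-1/2}$.

As $f$ is increasing, the Berry-Esseen theorem for the binomial law gives

$$\mathbb P(T\le f(b))=\mathbb P(B\le b)=\Phi\big(b/\sqrt{m/2}\big)+O(n^{-1/2}).$$

For $|b|\le2\sqrt n$, both $b/\sqrt{m/2}$ and $(f(b)-\mathbb ET)/\sigma$ are bounded. These two numbers therefore differ by at most $CD(T)$. Taking the second difference over $b=-t,0,t$, we find $|S_tf(0)|\le C\sqrt n\,D(T)$.

Now $|S_tf_0(0)|\le Ct^2/n\le C$, while $S_tf_1(0)=\sum_{r\in\mathcal I}|S_ta(r)|$. Consequently

$$1+\sum_{r\in\mathcal I}|S_ta(r)|\le C\sqrt n\,D(T).$$

Given $0<y\le n^{-1/2}$, take $t=\lceil(n+1)y\rceil$. For $r\le(n+1)x\le r+1$, the difference between $S_y\varphi(x)$ and $S_ta(r)$ is controlled by the variation of $\varphi$ on three intervals of length at most $2/(n+1)$. Summation over $r$ gives

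$$(n+1)\int_\delta^{1-\delta}|S_y\varphi|\le\sum_{r\in\mathcal I}|S_ta(r)|+C.$$

Taking the supremum over $y$ proves the claim.

### 4.3 The lower bound: third moments

Ranks on which $\varphi$ is bounded contribute $O(n^{-1/2})$ to the first term of (18), and Section 4.2 covers this. By reflection and a change of sign, it is enough to consider the endpoint $0$ when $\varphi(0+)=\infty$. We must show that, for small $\tau$ and some $\gamma>0$,

$$\mathcal D_n(\tau)\ge cn^{-3/2}\sum_{r\le\gamma n/2}a(r)^3.\tag{20}$$

On some interval $(0,\delta_1]$ the function $\varphi$ is positive, decreasing and convex. On the corresponding ranks, $e(r):=a(r)-a(r+1)$ is nonnegative and nonincreasing. Choose $\gamma\le\delta_1/9$ with $\varphi(3\gamma)\ge2\varphi(\delta_1/3)$. Let $K$ be a large integer, to be fixed later, and put $H:=\lfloor\delta_1n/4\rfloor$ and $m:=\lfloor\gamma n/K\rfloor$.

The sample consists of three groups.

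- For $h=1,\dots,H$, one observation is uniform on $(h-\frac12,h)$ and has regression constant $-1$.
- For $i=1,\dots,m$, one observation has regression constant $0$. With probability $\frac14$ it is uniform on $(K(i-1),K(i-1)+\frac12)$, and we put $\zeta_i=1$. Otherwise it is uniform on $(H,H+1)$, and $\zeta_i=0$.
- All remaining observations are uniform on $(H,H+1)$ and have regression constant $0$.

Then

$$T=-\sum_{h=1}^Ha\Big(h+\sum_{i:\,K(i-1)<h}\zeta_i\Big).$$

Let $\partial_i$ denote the value at $\zeta_i=1$ minus the value at $\zeta_i=0$, and put $b_i:=a(K(i-1)+1)$. We have $\partial_iT=\sum_{h=K(i-1)+1}^He(r_h)$, with distinct $r_h\in[h,2h-1]$. Telescoping and the choice of $\gamma$ give

$$\tfrac14b_{2i-1}\le\tfrac12\big(b_{2i-1}-a(2H+1)\big)\le\partial_iT\le b_i.\tag{21}$$

For $i<j$, telescoping and convexity give

$$|\partial_i\partial_jT|\le e(K(j-1)+1)\le\frac{b_{\lceil j/2\rceil}}{K\lfloor j/2\rfloor}\le\frac{3b_{\lceil j/2\rceil}}{Kj}.$$

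Put $\mathcal B:=\sum_{i\le m}b_i^3$. By the inequalities of Hölder and Hardy,

$$\sum_{i\ne j}b_ib_j\|\partial_i\partial_jT\|_\infty\le C_0\mathcal B/K,\tag{22}$$

with $C_0$ absolute.

For functions of the $\zeta_i$, identity (12) reads $\operatorname{cov}(F,G)=q\sum_i\mathbb E\,\partial_iF\,\partial_iG_{(i)}$, with $q=\frac3{16}$. Together with (21) and (17), it shows that $\sigma^2\asymp n$ for fixed $K$. In particular $\max_ib_i/\sigma\to0$ and $\mathcal B/\sigma^3\to0$.

Let $W:=(T-\mathbb ET)/\sigma$, $w_i:=\partial_iW$ and $\tilde w_i:=\partial_iW_{(i)}$. Neither $w_i$ nor $\tilde w_i$ depends on $\zeta_i$, and both lie between $b_{2i-1}/(4\sigma)$ and $b_i/\sigma$. Put

$$\Gamma:=q\sum_iw_i\tilde w_i,\qquad\Theta:=\sum_iw_i^2\tilde w_i.$$

Then $\mathbb E\Gamma=1$. As the $b_i$ decrease, $\sum_{i\le m}b_{2i-1}^3\ge\mathcal B/2$, so that $\mathcal B/(128\sigma^3)\le\Theta\le\mathcal B/\sigma^3$.

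For $g(x):=e^{-x^2/2}$, Taylor's formula gives

$$\partial_ig(W)=g'(W)w_i+\tfrac12(1-2\zeta_i)g''(W)w_i^2+O(w_i^3).$$

Changing $\zeta_i$ alters $g''(W)$ by $O(w_i)$, and $\mathbb E(1-2\zeta_i)=\frac12$. The covariance identity therefore yields

$$\mathbb E\,Wg(W)=\mathbb E\,g'(W)\Gamma+\tfrac q4\,\mathbb E\,g''(W)\Theta+o(\mathcal B/\sigma^3).\tag{23}$$

Applying it once more, with (22), we get

$$|\operatorname{cov}(g'(W),\Gamma)|\le\frac{C_1\mathcal B}{K\sigma^3},\qquad\operatorname{cov}(g''(W),\Theta)=o(\mathcal B/\sigma^3),$$

where $C_1$ is absolute.

The functions $xg(x)-g'(x)$ and $g''(x)$ have bounded variation, and their standard normal means are $0$ and $-2^{-3/2}$. Their means under the law of $W$ differ from these values by at most $CD(T)$. So (23) gives

$$CD(T)\ge\big(c_1-C_1/K-o(1)\big)\,\mathcal B/\sigma^3,$$

with $c_1>0$ absolute. Fix $K>2C_1/c_1$. Since $\mathcal B\ge K^{-1}\sum_{r\le Km}a(r)^3$, we obtain (20).

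The samples used in Sections 4.2 and 4.3 all have $\sigma^2\ge\tau_0n$ for a suitable $\tau_0>0$. This proves (18), and hence (5).

It remains to check the last statement of the theorem. The first term in (5) is $O(n^{-1/2})$ exactly when $\varphi\in L^3$, because $\varphi$ is monotone near the endpoints. The second is $O(n^{-1/2})$ exactly when $\omega(s)=O(s^2)$.

In the latter case $t^{-2}S_t\varphi$ is bounded in $L^1(\delta,1-\delta)$, so the distributional derivative $\varphi''$ is a finite measure there. By the assumption near the endpoints, $\varphi''$ is then a locally finite signed measure on $(0,1)$. This means that $\varphi$ is almost everywhere a difference of two convex functions. Conversely, every such function has $\omega(s)=O(s^2)$. □

## 5 Application: normal scores

Write $\ell(t):=\log(e+n/t)$ and $a(r):=\Phi^{-1}(r/(n+1))$.

**Corollary 7.** *There is an absolute constant $C$ such that the following holds for all independent observations with continuous marginals, whenever $\sigma>0$.*

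*(i) For $p=1$ and $1\le m<n$, Van der Waerden's statistic $T=\sum_{i\le m}a(R_i)$ satisfies $D(T)\le Cm\,\ell(m)^{3/2}/\sigma^3$.*

*(ii) For $p=2$, the normal scores correlation statistic $T=\sum_{i\le n}a(R_{i1})\,a(R_{i2})$ satisfies $D(T)\le Cn/\sigma^3$.*

*Proof of Corollary 7.* With $y=\min\{x,1-x\}$, the $j$th derivative of $\Phi^{-1}$ at $x$ is at most $Cy^{-j}\log^{1/2}(1/y)$ in absolute value, for $j=0,1,2$. Both $\ell^{1/2}$ and $\ell$ are envelopes. By the mean value theorem, (2) holds with $v_i=C\,I\{i\le m\}\,\ell^{1/2}$ in case (i), and with $v_i=C\ell$ in case (ii).

At most $2p$ observations have a given depth. The sum in (3) is therefore at most $C\sum_{t\le m}\ell(t)^{3/2}\le Cm\,\ell(m)^{3/2}$ in case (i), and at most $C\sum_{t\le n}\ell(t)^3\le Cn$ in case (ii). □

Both bounds are $O(n^{-1/2})$ as soon as $\sigma^2\ge\tau n$. No density is needed, and in (ii) the dependence between the two coordinates is unrestricted.

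For the Wilcoxon scores $a_i(r)=c_ir/n$ one may take $v_i=|c_i|$, and Theorem 1 reads $D(T)\le C\sum_i|c_i|^3/\sigma^3$. For two samples under the null hypothesis this has order $\min\{m,n-m\}^{-1/2}$, as in Alberink's Corollary 4.
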